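# A Sharp Threshold for Lagrangian Relaxation in Linear-Quadratic Regulators

Claude

*Autonomous unpublished manuscript*

## Abstract

Abeille and Lazaric made optimistic exploration in the linear quadratic regulator (LQR) tractable by turning a confidence ellipsoid into one nonconvex average constraint, for which linear controllers have no duality gap. We ask how many confidence sets this approach can accommodate, and show that the answer is exactly the state dimension $n$. With up to $n$ arbitrary average quadratic constraints, a deterministic static gain attains the Lagrangian value, and the problem is solvable in polynomial time. With fewer than $n$, every local minimum is global. With $n+1$, there can be a gap and the problem is NP-hard, even for small concentric ellipsoids. We then prove that $k$ states of controller memory produce the same stationary covariances as $k$ dimensions of injected noise. This moves the threshold, for both duality and tractability, to exactly $(k+1)n+k(k+3)/2$. Finally, we prove the conjecture of Abeille and Lazaric that the degenerate instances of their dual problem have measure zero.

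## 1. Introduction

An optimistic learner acts on the most favorable model consistent with what it knows. In the LQR, this knowledge often comes in several pieces: a prior set, a least-squares ellipsoid, ellipsoids from earlier experiments, or one ellipsoid for each row of the dynamics. The OFU-LQ algorithm of Abbasi-Yadkori & Szepesvári (2011) already intersects two such sets, but it has to solve a nonconvex problem.

**Relaxed optimism.** Abeille & Lazaric (2020) replace the choice of a model by an extra control variable and impose the confidence bound only on average. This gives an LQR with one indefinite quadratic constraint. They prove strong duality and solve the dual by bisection over Riccati equations. To obtain a single constraint, they remove the prior set from the optimization. They also need a backup procedure for degenerate instances, which they conjecture to have measure zero. Other tractable forms of optimism relax a semidefinite program (Cohen et al., 2019) or subtract a bonus from the cost (Bartos et al., 2026).

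**Quadratically constrained control.** Duality holds for any number of indefinite constraints when one optimizes over input signals (Yakubovich, 1992; Megretski & Treil, 1993), or when independent noise may be added to a linear controller (Gattami, 2010; 2014). For deterministic static gains, it is known under cost and risk constraints (Zhao & You, 2024; Talebi & Li, 2025). To our knowledge, the strongest result for static gains under the indefinite constraints of optimism is the one-constraint theorem of Abeille & Lazaric. Spurious local minima are known to be absent from the unconstrained LQR (Fazel et al., 2018) and from full-order LQG control (Zheng & Tang, 2026).

**Low-rank solutions.** Semidefinite programs with few constraints have low-rank solutions (Barvinok, 1995; Pataki, 1998). Beck (2007) showed that quadratic programs in a matrix variable with $r$ columns satisfy strong duality for up to $r$ constraints; see also Wang & Kılınç-Karzan (2022). This is the closest precursor of our threshold. It corresponds to an LQR without dynamics, where the state covariance does not depend on the gain.

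In this paper, we determine how far the Lagrangian approach extends. For static gains and $m$ constraints, the answer is as follows.

| Constraints | Spurious local minima | Duality gap | Optimization |
|---|---|---|---|
| $m\le n-1$ | none | none | polynomial time |
| $m=n$ | possible | none | polynomial time |
| $m=n+1$ | possible | possible | NP-hard |

The positive entries hold for arbitrary constraints, and the negative entries already occur for confidence ellipsoids. We also locate the duality and complexity threshold for controllers of every order, and we settle the measure-zero conjecture. The dimension count behind the threshold is that of Barvinok and Pataki. The other ingredients are a derandomization that stays close to the original gain, an exact conversion of noise into memory, and a reduction that needs only one constraint beyond the threshold.

## 2. Preliminaries

We consider a system with state $x_s\in\mathbb R^n$ and control $v_s\in\mathbb R^p$,
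$$x_{s+1}=Ax_s+Bv_s+\epsilon_{s+1},\qquad x_0=0. \tag{1}$$
Policies are causal, possibly randomized, and have square-integrable controls. The following two assumptions hold throughout.

**Assumption 1.** Given the states and controls up to time $s$, the noise $\epsilon_{s+1}$ has mean zero and identity covariance.

Let $\zeta=(x,v)$, and write $\bar{\mathbb E}[f]=\limsup_{T}\frac1T\sum_{s<T}\mathbb E f(\zeta_s)$. Given symmetric matrices $C,C_1,\dots,C_m$ and scalars $b_i$, the constrained LQR is
$$\text{minimize } J=\bar{\mathbb E}[\zeta^\top C\zeta]\quad\text{subject to}\quad g_i=\bar{\mathbb E}[\zeta^\top C_i\zeta]-b_i\le0,\quad i=1,\dots,m. \tag{2}$$
We denote its value over all policies by $\mathcal J_*$. The matrices $C_i$ may be indefinite.

**Assumption 2.** The pair $(A,B)$ is stabilizable. Either $C\succ0$, or $B=(\widehat B\ \ I_n)$ and $C=\operatorname{diag}(Q,R,0_n)$ with $Q,R\succ0$.

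**Stationary covariances.** Let $\Theta=(A\ \ B)$ and $A_K=A+BK$, and define
$$\mathcal X=\{X\succeq0:\ X_{xx}=\Theta X\Theta^\top+I\}. \tag{3}$$
Consider the policy that adds independent noise of covariance $S$, called *dither*, to a stabilizing feedback $Kx$. The stationary covariance of $\zeta$ is then
$$X(K,S)=\begin{pmatrix}\Sigma&\Sigma K^\top\\K\Sigma&K\Sigma K^\top+S\end{pmatrix},\qquad \Sigma=A_K\Sigma A_K^\top+BSB^\top+I. \tag{4}$$
We regard $J$ and $g_i$ as affine functions of $X$. For any function $\Phi$ of $X$, we abbreviate $\Phi(X(K,0))$ to $\Phi(K)$. The next result is standard (see, e.g., Gattami, 2010) and is proved in App. B for completeness.

**Proposition 1.**
1. The map $(K,S)\mapsto X(K,S)$, for $K$ stabilizing and $S\succeq0$, is a bijection onto $\mathcal X$. Moreover, $\operatorname{rank}X(K,S)=n+\operatorname{rank}S$.
2. The sublevel sets of $J$ in $\mathcal X$ are compact.
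3. $\mathcal J_*=\min\{J(X):X\in\mathcal X,\ g_i(X)\le0\text{ for all }i\}$, with $\min\emptyset=+\infty$.

**Deterministic controllers.** A controller of order $k$ has memory $\xi_s\in\mathbb R^k$ and takes the form
$$\xi_{s+1}=F\xi_s+Gx_s,\qquad v_s=Kx_s+M\xi_s, \tag{5}$$
with a stable closed loop in $(x,\xi)$. Static gains have order $0$. Let $\mathcal X_k\subseteq\mathcal X$ be the set of stationary covariances of these controllers, and let $\mathcal J_k$ be the value of (2) over them. The Lagrangian value is
$$\mathcal L_*=\sup_{\mu\ge0}\mathcal D(\mu),\qquad \mathcal D(\mu)=\inf_{K\text{ stabilizing}}\Big(J(K)+\sum_i\mu_ig_i(K)\Big).$$

## 3. An Extended LQR with Several Confidence Sets

Consider an unknown LQR with control $u\in\mathbb R^d$, cost matrices $Q,R\succ0$, and dynamics $x_{s+1}=\theta_*^\top z_s+\epsilon_{s+1}$, where $z=(x,u)$. The learner has $m$ ellipsoids
$$\mathcal C_i=\{\theta:\ \|V_i^{1/2}(\theta-\widehat\theta_i)\|_F\le\beta_i\},\qquad \Omega_i=\beta_i^2V_i^{-1}\succ0 .$$
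Following Abeille & Lazaric (2020), we introduce a perturbation control $w\in\mathbb R^n$ and the dynamics $x_{s+1}=\widehat\theta_1^\top z_s+w_s+\epsilon_{s+1}$. The *extended LQR* minimizes $J=\bar{\mathbb E}[x^\top Qx+u^\top Ru]$ subject to
$$g_i=\bar{\mathbb E}\Big[\|w+(\widehat\theta_1-\widehat\theta_i)^\top z\|^2-z^\top\Omega_iz\Big]\le0,\qquad i=1,\dots,m. \tag{6}$$
This is an instance of (2) with $v=(u,w)$, and it satisfies Asm. 2. Their problem is the case $m=1$, and their optimism argument carries over.

**Lemma 1.** If $\theta_*$ is stabilizable and belongs to every $\mathcal C_i$, then $\mathcal J_*$ is at most the optimal average cost of $\theta_*$.

Indeed, take the optimal control $u$ for $\theta_*$ and set $w=(\theta_*-\widehat\theta_1)^\top z$. This reproduces the true optimal closed loop and makes every integrand in (6) nonpositive. The remaining question is whether a deterministic linear controller attains $\mathcal J_*$, and whether it can be found.

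## 4. Strong Duality via Derandomization

### 4.1 Removing the Dither

Dither can be absorbed into the gain while preserving any $n$ average quadratic quantities.

**Theorem 1.** Let $\Phi$ be an affine function of $X$ with values in $\mathbb R^n$. For every stabilizing $K$ and every $S\succeq0$, there is a stabilizing $K'$ such that
$$\Phi(K')=\Phi(X(K,S)),\qquad \|K'-K\|_F^2\le\operatorname{Tr}S .$$

The distance bound depends neither on $\Phi$ nor on a stability margin. The number $n$ arises because a scalar dither signal has $n+1$ adjustable second moments: its variance and its $n$ correlations with the state. Fixing $n$ quantities leaves one free direction, and we follow it until the signal becomes a function of the state.

Applying Thm. 1 to a mixture of two covariances gives the following.

**Corollary 1.** Let $\Phi$ be as above, let $K_0,K_1$ be stabilizing, and let $\Sigma_1$ be the state covariance under $K_1$. For each $t\in[0,1]$, there is a stabilizing $K$ with
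$$\Phi(K)=(1-t)\Phi(K_0)+t\Phi(K_1),\qquad \|K-K_0\|_F^2\le2t\,\|(K_1-K_0)\Sigma_1^{1/2}\|_F^2 .$$
In particular, the range of $\Phi$ over stabilizing gains is convex. If $m\le n-1$, every local minimizer of (2) over feasible stabilizing gains is global.

No constraint qualification is required. For example, the relaxed problem of Abeille & Lazaric has no spurious local minima when $n\ge2$.

### 4.2 Replacing Dither by Memory

With memory, the entire covariance can be preserved.

**Theorem 2.** For every $k\ge0$,
$$\mathcal X_k=\{X(K,S)\in\mathcal X:\ \operatorname{rank}S\le k\}.$$
Each such covariance is realized by a controller of order $k$ in which $v_s$ is a linear function of $x_s,\dots,x_{s-k}$.

In particular, order $p$ suffices for any number of constraints. For smaller orders, define
$$m_k=(k+1)n+\frac{k(k+3)}2,\qquad\text{so that}\quad m_0=n,\quad m_1=2n+2 .$$

**Theorem 3.** Let $0\le k<p$. Whenever $\mathcal J_*<\infty$, we have $\mathcal J_*=\mathcal L_*$. Moreover:
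1. If $m\le m_k$ and $\mathcal J_*<\infty$, then a feasible controller of order $k$ attains $\mathcal J_k=\mathcal L_*$.
2. For every $(A,B,C)$ satisfying Asm. 2, there are $m_k+1$ constraints for which $\mathcal J_k>\mathcal L_*$.

Thus the threshold is the same for every plant. Static gains can handle a prior ball together with a least-squares ellipsoid when $n\ge2$. They can also handle a separate ellipsoid for each row of the dynamics, through the $n$ constraints $\bar{\mathbb E}[w_i^2-z^\top\Omega_iz]\le0$.

### 4.3 An Efficient Rounding Procedure

The proof is constructive. We solve the semidefinite program of Prop. 1, and then reduce the rank of the dither by at most $p$ *pivots*. Each pivot requires linear equations and one eigenvalue problem. Any remaining dither is converted into memory by Thm. 2.

**Theorem 4.** Suppose that the data are rational, $k<p$, $m\le m_k$, and a rational bound $U\ge\mathcal J_*$ is given. For any $\varepsilon\in(0,1)$, one can compute a rational controller of order $k$ with
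$$J\le\mathcal J_*+\varepsilon\qquad\text{and}\qquad g_i\le\varepsilon\ \text{ for all }i,$$
in time polynomial in the input length and $\log(1/\varepsilon)$.

## 5. Limits of the Lagrangian Relaxation

### 5.1 Gaps and Hardness for Confidence Ellipsoids

The constraints (6) have a special form, and in a learning problem the ellipsoids are small and intersect. None of this improves the thresholds.

**Theorem 5.** Fix a rational $\rho\in(0,1/2]$. Consider extended LQRs whose ellipsoids share a stable center and lie within Frobenius distance $\sqrt{2\rho}$ of it.
1. For every $n\ge1$, there is an instance with $d=1$ and $m=n$ that has a non-global local minimizer over static gains.
2. For all $n\ge1$, $k\ge0$ and $d\ge k+1$, there is an instance with $m=m_k+1$ and $\mathcal L_*<\mathcal J_k<\infty$.
3. For every fixed $k\ge0$, with $m=m_k+1$ and $\varepsilon=1/\operatorname{poly}(n,d)$, it is NP-hard to distinguish the following cases:
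   - some feasible controller of order $k$ has $J\le n$;
   - no controller of order $k$ has $J\le n+\varepsilon$ and $\max_ig_i\le\varepsilon$.

With $n+1$ ellipsoids, finding the best static gain is therefore NP-hard. Yet a controller with one scalar of memory attains the optimum over all policies, and Thm. 4 approaches that value in polynomial time.

### 5.2 The Degenerate Case of the Dual

Consider an extended LQR and let $C_\mu=C+\sum_i\mu_iC_i$. The Riccati equation for $C_\mu$ has an admissible solution $P$, in the sense of Abeille & Lazaric, exactly when
$$C_\mu+\Theta^\top P\Theta-\operatorname{diag}(P,0)=(-K\ \ I)^\top D\,(-K\ \ I) \tag{7}$$
for a stabilizing $K$ and some $D\succ0$. We call an instance *regular* if this happens at some $\mu\ge0$ with $\mathcal D(\mu)=\mathcal J_*$. We call it *degenerate* if it is strictly feasible but not regular. For $m=1$, degeneracy is the corner case behind their backup procedure: the dual function has no maximizer in the Riccati domain.

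**Theorem 6.** Let $1\le m\le n$. Fix $Q$, $R$, and centers $\widehat\theta_i$ all of whose convex combinations have rank $n$. Then the degenerate tuples $(\Omega_1,\dots,\Omega_m)$ lie in a semialgebraic set of codimension at least $n+1-m$.

In particular, for $m=1$, Lebesgue-almost every instance is regular. For $m=n+1$ and suitable $Q,R$ and centers, the degenerate tuples contain a nonempty open set.

The case $m=1$ proves the conjecture. A single pivot also handles instances that are degenerate or nearly so.

**Proposition 2.** Let $m=1$ and $\bar\lambda=\lambda_{\min}(\operatorname{diag}(R,0)+B^\top QB)>0$. Suppose that (7) has an admissible solution at $\mu\ge0$, with $g_1(K)>0$ and $\lambda=\lambda_{\min}(D)<\bar\lambda$. Then adding rank-one dither and performing one pivot gives a static gain with
$$g_1=0\qquad\text{and}\qquad J\le\frac{\mathcal J_*}{1-\lambda/\bar\lambda}.$$

## 6. Discussion

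**Computational complexity.** By Prop. 2, the bisection of Abeille & Lazaric can stop once $\lambda_{\min}(D)\le\bar\lambda\varepsilon/(U+\varepsilon)$. Their backup threshold is exponentially small in $n$, which puts a term at least linear in $n$ into their iteration bound. The new threshold removes this term and the need for a second bisection. For several constraints, our procedure uses a semidefinite solver.

**Regret.** Our results concern the optimization problem solved in each episode, and we claim no new regret rate. Likewise, Thm. 5 concerns optimization over controllers of bounded order. It does not say that learning with many confidence sets is hard.

**Other settings.** The proofs use full state observation and nonsingular noise. The thresholds for output feedback and for singular noise remain open.

## A. Notation and Structure of the Appendix

We write $\mathbb S^r$ for the symmetric $r\times r$ matrices, and $\langle C,X\rangle=\operatorname{Tr}(CX)$. For $X\in\mathcal X$, the symbol $\bar{\mathbb E}$ denotes expectation when $\zeta$ has second moment $X$.

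App. B proves Prop. 1, App. C proves the results of Sect. 4, App. D proves Thm. 5, and App. E proves the results of Sect. 5.2.

## B. Preliminaries (Proof of Prop. 1)

**Part 1.** For $X\in\mathcal X$, set $\Sigma=X_{xx}\succeq I$, $K=X_{vx}\Sigma^{-1}$ and $S=X_{vv}-K\Sigma K^\top\succeq0$. The equation in (3) becomes the Lyapunov equation in (4), so $A_K$ is stable. The converse is immediate, and the rank formula holds because $S$ is a Schur complement.

**Part 2.** Let $C'=C+c\,(\Theta^\top\Theta-\operatorname{diag}(I_n,0))$. Take $c=0$ in the first case of Asm. 2, and $c=1/(2\operatorname{Tr}Q^{-1})$ in the second. In the second case,
$$\zeta^\top C'\zeta=x^\top(Q-cI)x+u^\top Ru+c\|Ax+\widehat Bu+w\|^2 .$$
Thus $C'\succ0$ in both cases. On $\mathcal X$ we have $J(X)=\langle C',X\rangle+cn$, which gives compactness.

**Part 3.** Every point of $\mathcal X$ is realized by a dithered policy. Conversely, take a feasible policy of finite cost, and let $X^{(T)}=\frac1T\sum_{s<T}\mathbb E\zeta_s\zeta_s^\top$. Then
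$$X^{(T)}_{xx}+\tfrac1T\mathbb E x_Tx_T^\top=\Theta X^{(T)}\Theta^\top+I .$$
Finite cost bounds the averages of $\mathbb E\|x_s\|^2$, so $\mathbb E\|x_T\|^2$ is bounded along a subsequence. Along it, $\langle C',X^{(T)}\rangle$ is bounded too. Any limit point of this subsequence lies in $\mathcal X$, is feasible, and costs no more than the policy. ∎

## C. Derandomization and Strong Duality

### C.1 Pivots

Let $X=X(K,S)$ have state covariance $\Sigma$. Write $S=MM^\top+S'$, where $M\in\mathbb R^{p\times r}$ has full column rank, $S'\succeq0$, and $\operatorname{rank}S'=\operatorname{rank}S-r$. For a direction $(H,E)\in\mathbb R^{n\times r}\times\mathbb S^r$, let $\Gamma$ be the unique solution of
$$\Gamma=A_K\Gamma A_K^\top+A_KH(BM)^\top+BMH^\top A_K^\top+BME(BM)^\top . \tag{8}$$
Define
$$N=\begin{pmatrix}I&0\\K&M\end{pmatrix},\qquad W_t=\begin{pmatrix}\Sigma+t\Gamma&tH\\tH^\top&I+tE\end{pmatrix},\qquad X_t=NW_tN^\top+\operatorname{diag}(0,S'). \tag{9}$$
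Then $X_0=X$, and $X_1-X_0$ is an injective linear function of $(H,E)$. Since $\Theta N=(A_K\ \ BM)$, every $X_t$ satisfies the equation in (3). Hence $X_t\in\mathcal X$ whenever $W_t\succeq0$.

If $W_t$ first becomes singular at $t_*>0$, then $X_{t_*}\in\mathcal X$ and
$$\operatorname{rank}X_{t_*}\le n+r-1+\operatorname{rank}S'<\operatorname{rank}X.$$
We call the move from $X$ to $X_{t_*}$ a *pivot*. The next lemma is the Barvinok–Pataki argument in these coordinates.

**Lemma 2.** If $m\le m_k$ and $\operatorname{rank}S>k$, some pivot preserves every $g_i$ and does not increase $J$.

*Proof.* Take $r=k+1$. The directions form a space of dimension $nr+r(r+1)/2=m_k+1$, so some nonzero direction keeps every $g_i(X_t)$ constant. Choose its sign so that $J(X_t)$ is nonincreasing. The ray $(X_t)_{t\ge0}$ is unbounded, so by Prop. 1(2) it leaves $\mathcal X$. Therefore $t_*$ is finite. ∎

### C.2 Proofs of Thm. 1 and Cor. 1

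Write $S=\sum_ja_ja_j^\top$ with nonzero orthogonal vectors $a_j$. Apply (9) with $r=1$ and $M=a_1$. Since $(H,E)\in\mathbb R^{n+1}$, some nonzero direction keeps $\Phi(X_t)$ constant. Choose its sign so that the scalar $E$ is nonpositive.

If $W_t$ were positive definite for all $t>0$, then $W_1-W_0\succeq0$. This would force $E=0$ and then $H=0$. Hence $t_*$ is finite.

Because $X_{t_*}\in\mathcal X$, its state block $\Sigma'=\Sigma+t_*\Gamma$ satisfies $\Sigma'\succeq I$. Put $y_1=t_*(\Sigma')^{-1}H$. The matrix $W_{t_*}$ is singular, so its scalar Schur complement vanishes. Consequently,
$$\|y_1\|^2\le y_1^\top\Sigma'y_1=1+t_*E\le1,\qquad X_{t_*}=X\Big(K+a_1y_1^\top,\ \sum_{j\ge2}a_ja_j^\top\Big).$$
Repeating this for each $a_j$ gives $K'=K+\sum_ja_jy_j^\top$ with all $\|y_j\|\le1$. By orthogonality,
$$\|K'-K\|_F^2=\sum_j\|a_j\|^2\|y_j\|^2\le\operatorname{Tr}S.$$
This proves Thm. 1.

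For Cor. 1, use the convexity of $\mathcal X$ to write $(1-t)X(K_0,0)+tX(K_1,0)=X(\bar K,\bar S)$. Evaluating $\bar{\mathbb E}\|v-K_0x\|^2$ on both sides gives
$$\|\bar K-K_0\|_F^2+\operatorname{Tr}\bar S\le t\,\|(K_1-K_0)\Sigma_1^{1/2}\|_F^2 .$$
Thm. 1 and the triangle inequality give the required $K$.

If $m\le n-1$, take $\Phi=(J,g_1,\dots,g_m)$, padded with zeros. Suppose that $K_0,K_1$ are feasible and $J(K_1)<J(K_0)$. Letting $t\downarrow0$ produces feasible gains arbitrarily close to $K_0$ with strictly lower cost. ∎

### C.3 Proof of Thm. 2

Under (5), $\zeta$ is a linear function of $(x,\xi)$, so its covariance has rank at most $n+k$. This proves one inclusion.

For the other, the case $k=0$ is immediate. Let $k\ge1$ and $X=X(K,MM^\top)$ with $M\in\mathbb R^{p\times k}$. Take independent centered vectors $x,\eta,\epsilon$ with covariances $\Sigma,I_k,I_n$, and put
$$x^+=A_Kx+BM\eta+\epsilon .$$
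Then $x^+$ has covariance $\Sigma$, and the coordinates of $(x,\eta,x^+)$ are linearly independent in $L^2$.

**Step 1 (covariance).** Let $x^{(1)}$ be the first coordinate of $x$. Apply Gram–Schmidt to the list $x^{(1)},\eta_1,\dots,\eta_{k-1}$, orthogonalizing each entry against $x^+$ and against its predecessors. The resulting orthonormal variables satisfy
$$\eta^+=F\eta+G_0x+Lx^+,$$
where $F$ is strictly lower triangular. Both $(x,\eta)$ and $(x^+,\eta^+)$ have covariance $\operatorname{diag}(\Sigma,I)$.

Set $\xi=\eta-Lx$, $\xi^+=\eta^+-Lx^+$, $G=G_0+FL$ and $v=Kx+M\eta$. Then
$$\xi^+=F\xi+Gx,\qquad v=(K+ML)x+M\xi,$$
which has the form (5), and $(x,v)$ has covariance $X$. Let $\mathcal A$ be the closed-loop matrix and $W$ the covariance of $(x,\xi)$. By construction,
$$W=\mathcal AW\mathcal A^\top+\Pi,\qquad \Pi=\operatorname{diag}(I_n,0).$$

**Step 2 (stability).** Iterating this equation gives $\sum_{j\ge0}\|\mathcal A^j\Pi\|_F^2\le\operatorname{Tr}W$. The matrix $\mathcal A_0=(I-\Pi)\mathcal A=\left(\begin{smallmatrix}0&0\\G&F\end{smallmatrix}\right)$ satisfies $\mathcal A_0^{k+1}=0$, and
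$$\mathcal A^j=\mathcal A_0^j+\sum_{i<j}\mathcal A^{j-1-i}\,\Pi\mathcal A\,\mathcal A_0^i .$$
Minkowski's inequality now gives
$$\Big(\sum_{j\ge0}\|\mathcal A^j\|_F^2\Big)^{1/2}\le\big(1+\|\mathcal A\|\sqrt{\operatorname{Tr}W}\big)\sum_{i=0}^k\|\mathcal A_0^i\|_F . \tag{10}$$
Thus $\mathcal A$ is stable and $W$ is its stationary covariance, so $X\in\mathcal X_k$. Since $F^k=0$, the memory depends only on the previous $k$ states. ∎

### C.4 Proof of Thm. 3

**Duality.** By Thm. 1 applied to the Lagrangian, $\mathcal D(\mu)$ is also the infimum of $J+\sum_i\mu_ig_i$ over $\mathcal X$. The function
$$\varphi(b)=\min\{J(X):X\in\mathcal X,\ g(X)\le b\}$$
is proper and convex, and it is lower semicontinuous by Prop. 1(2). Fenchel–Moreau duality gives $\mathcal J_*=\varphi(0)=\varphi^{**}(0)=\mathcal L_*$.

**Part 1.** By Lem. 2, an optimal $X(K,S)$ of minimal rank has $\operatorname{rank}S\le k$. Now apply Thm. 2.

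**Part 2.** Take a stabilizing $K$. Let $M$ consist of the first $k+1$ columns of $I_p$, and set $X^0=X(K,MM^\top)$. Let $\ell(X)\ge0$ be the mean square of the last $p-k-1$ coordinates of $v-Kx$.

If $X\in\mathcal X$ and $\ell(X)=0$, then $X=NWN^\top$ for some $W$, with $N$ as in (9). Stationarity forces (8). Hence $X$ lies in the affine space $\mathcal E$ swept out by the lines (9) through $X^0$, which has dimension $m_k+1$.

The space $\mathcal E$ contains the unbounded ray $\{X(K,tMM^\top):t\ge0\}$, so $J$ is not constant on it. We can therefore choose affine functions $\Phi_1,\dots,\Phi_{m_k}$ that vanish at $X^0$ and make $(J,\Phi)$ injective on $\mathcal E$. Impose
$$\Phi_i\le0\quad(i\le m_k),\qquad \ell-\sum_i\Phi_i\le J-J(X^0).$$
A feasible $X$ with $J(X)\le J(X^0)$ must have $\ell=0$, $\Phi=0$ and $J=J(X^0)$. Thus $X^0$ is the unique optimum, and it has rank $n+k+1$. The set $\mathcal X_k$ is closed by Thm. 2, so Prop. 1(2) gives $\mathcal J_k>\mathcal J_*$. ∎

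### C.5 Proof of Thm. 4

Let $\delta$ be the working precision. Call a quantity *moderate* if it is at most $2^{\operatorname{poly}(\text{input length})}$, independently of $\delta$. By App. B, the matrices $X,K,S$ are moderate on $\{J\le U+2\}$.

We use the following perturbation bound. If $\sum_j\|\mathcal A^j\|_F^2$ is moderate, then the map $Y\mapsto Y-\mathcal AY\mathcal A^\top$ has a moderate inverse. For $\delta$ below the inverse of a moderate number, a $\delta$-perturbation of $\mathcal A$ therefore remains stable, and it changes moderate Lyapunov solutions by a moderate multiple of $\delta$. This applies to $A_K$, since $\sum_j\|A_K^j\|_F^2\le\operatorname{Tr}\Sigma$.

**Step 1 (semidefinite program).** Consider the convex set
$$\{X\succeq0:\ \|X_{xx}-\Theta X\Theta^\top-I\|_F\le\delta,\ \ g_i(X)\le\delta,\ \ J(X)\le U+1\}.$$
It has a polynomial-time separation oracle and lies in a ball of moderate radius. It also contains the ball of radius $\delta'$ around $X^*+\delta'I$, where $X^*$ is optimal and $\delta/\delta'$ is moderate. The ellipsoid method (Grötschel et al., 1988) thus finds, in polynomial time, a rational point $X$ of this set with $J(X)\le\mathcal J_*+\delta$.

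Extract $K$ and $S$ as in App. B. Then $X$ is their stationary covariance for a noise covariance within $\delta$ of $I$. Hence $K$ is stabilizing and
$$(1-\delta)X(K,S)\preceq X\preceq(1+\delta)X(K,S).$$

**Step 2 (pivots).** Store $K$ and a factor $M$ of the dither to precision $\delta$, starting with $p$ columns. While $M$ has $r>k$ columns, do the following.

- If $M$ has full column rank, perform the pivot of Lem. 2 on $k+1$ of its columns. The direction is found exactly by rational linear algebra, and $t_*$ is a root of the rational polynomial $\det W_t$. So $X_{t_*}$ can be computed to precision $\delta$ in polynomial time.
- In either case, the exact dither now has rank at most $r-1$. Extract the gain, compute an approximate factor with $r-1$ columns by a truncated eigendecomposition, and round both.

Each exact pivot preserves the current $g_i$ and does not increase $J$. Each rounding changes these values by a moderate multiple of $\delta$. The errors therefore add over at most $p$ rounds, and rounding keeps the bit lengths polynomial.

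**Step 3 (memory).** If $k\ge1$, apply the construction of App. C.3. Its Gram matrix is rational and moderate. The inverse is moderate too, because $(x,\eta,\epsilon)$ has covariance at least $I$ and is a moderate linear function of $(x,\eta,x^+)$. So the controller coefficients are moderate and computable to precision $\delta$. By (10), the perturbation bound applies to their rounding.

The total error is a moderate multiple of $\delta$. It suffices to take $\log(1/\delta)=\operatorname{poly}(\text{input length})+\log(1/\varepsilon)$. ∎

## D. Proof of Thm. 5

### D.1 A Family of Nearly Degenerate Instances

All ellipsoids have center $(\widehat A,\widehat B)=(\frac{1+\rho}2I,0)$. Set
$$Q=qI,\quad q=\frac34-\frac{3\rho}{16},\qquad R=I,\qquad \Omega_0=\operatorname{diag}\Big(\frac{\rho^2}{16}I_n,\ \rho I_d\Big),\qquad \nu=\frac{\rho n}4 .$$
Given matrices $\Delta_i\in\mathbb S^{n+d}$ and a small $\gamma>0$, define
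$$\Omega_i=\Omega_0-\gamma\rho\Delta_i,\qquad h_i=\langle\Delta_i,X_{zz}\rangle,\qquad h=\max_ih_i .$$
In this appendix, $O(\cdot)$ hides polynomials in $n$, $d$, $1/\rho$ and a bound on the $\|\Delta_i\|$. For inverse-polynomially small $\gamma$, we have $\frac12\Omega_0\preceq\Omega_i\preceq2\Omega_0$, so the ellipsoids have the required size. The zero gain is strictly feasible, so every $\mathcal J_k$ is finite.

Let $e=\bar{\mathbb E}\|w+\rho x/2\|^2$. Stationarity gives $\bar{\mathbb E}\|x\|^2=\bar{\mathbb E}\|\widehat Ax+w\|^2+n$. We also have $q-\rho/16=1-(1+\rho)/4$ and
$$\|\widehat Ax+w\|^2+\frac{\|w\|^2}\rho-\frac{1+\rho}4\|x\|^2=\Big(1+\frac1\rho\Big)\Big\|w+\frac\rho2x\Big\|^2 .$$
Combining these, every $X\in\mathcal X$ satisfies
$$J+\frac1\rho\max_ig_i=n+\Big(1+\frac1\rho\Big)e+\gamma h . \tag{11}$$

**Lemma 3.**
1. Let $Z\in\mathbb S^{n+d}$ satisfy $Z\succeq0$ and $Z_{xx}=\frac43I$. Setting $w=-\rho x/2$ extends $Z$ to a point of $\mathcal X$ of the same rank, with $e=0$ and $J=n-\nu+\operatorname{Tr}Z_{uu}$.
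2. Let $\alpha_1,\alpha_2\in[0,1]$. If $X\in\mathcal X$ has $J\le n+\alpha_1\gamma$ and $\max_ig_i\le\alpha_2\rho\gamma$, then
$$h\le\alpha_1+\alpha_2,\qquad X_{xx}=\tfrac43I+O(\sqrt\gamma),\qquad \operatorname{Tr}X_{uu}=\nu+O(\sqrt\gamma).$$

*Proof.* For the first part, the closed loop is $x^+=x/2+\epsilon$, which has stationary covariance $\frac43I$. The cost formula follows from $\frac43qn=n-\nu$.

For the second part, (11) gives the bound on $h$. Since $J\le n+1$ and $q\ge1/2$, we have $X_{zz}=O(1)$ and $|h|=O(1)$. Then (11) gives $e=O(\gamma)$ and $J=n+O(\gamma)$. With $r=w+\rho x/2$, stationarity reads
$$X_{xx}=\bar{\mathbb E}\big[(x/2+r)(x/2+r)^\top\big]+I.$$
Cauchy–Schwarz gives $\frac34X_{xx}=I+O(\sqrt\gamma)$. Finally, $\operatorname{Tr}X_{uu}=J-q\operatorname{Tr}X_{xx}$. ∎

### D.2 A Spurious Local Minimum

Let $d=1$ and $h_i=\bar{\mathbb E}[ux_i]$ for $i\le n$, where $x_i$ denotes a coordinate of $x$. Put $t_0=\sqrt{\rho/3}$, so that $\nu=\frac34nt_0^2$. Choose $t_1\in(t_0,1)$ with $(n-1)t_1^2<nt_0^2$.

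Let $\mathcal G$ be the compact set of feasible gains with $J\le n+t_1\gamma$. A static gain satisfies $X_{uu}=X_{ux}X_{xx}^{-1}X_{xu}$. On $\mathcal G$, Lem. 3 therefore gives
$$\max_ih_i\le t_1,\qquad \sum_ih_i^2=nt_0^2+O(\sqrt\gamma).$$
For small $\gamma$, it follows that if all the $h_i$ are nonnegative, then they are all positive. Thus $\mathcal G_+=\{K\in\mathcal G:\ h_i>0\text{ for all }i\}$ is compact and relatively open in $\mathcal G$.

Consider the gains given by $w=-\rho x/2$ and $u=\frac34t\sum_ix_i$. They have $h_i=t$ and $J=n+\frac34n(t^2-t_0^2)$. By (11), they are feasible exactly when
$$\tfrac34n(t^2-t_0^2)\ge\gamma t .$$
At the positive root of the corresponding equality, $J=n+\gamma t$. This root tends to $t_0$ as $\gamma\to0$, so $\mathcal G_+$ is nonempty for small $\gamma$.

A minimizer of $J$ over $\mathcal G_+$ is a local minimizer of the constrained problem, since any nearby feasible gain of lower cost would also lie in $\mathcal G_+$. By (11), its cost exceeds $n$. However, $t=-t_0$ gives a feasible gain of cost $n$. This proves part 1.

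### D.3 The Duality Gap

Write $u=(a_0,\dots,a_k,y)$ with $y\in\mathbb R^{d'}$ and $d'=d-k-1$. Let $Y=\bar{\mathbb E}[yy^\top]$, $\sigma=\bar{\mathbb E}[a_0^2]$ and $\psi=\operatorname{Tr}Y-\sigma$. Fix a linear map $f:\mathbb S^{d'}\to\mathbb R^n$ of norm $O(1)$. Let $\Phi$ list the entries of
$$\bar{\mathbb E}[a_0x]-f(Y),\qquad \bar{\mathbb E}[a_jx]\ \text{ and }\ \bar{\mathbb E}[a_j^2-a_0^2]\quad(1\le j\le k),\qquad \bar{\mathbb E}[a_ja_l]\quad(0\le j<l\le k).$$
There are exactly $m_k$ entries. For a small $\delta>0$, set $\gamma=\delta^2$ and
$$h_i=\Phi_i+\delta\psi\quad(i\le m_k),\qquad h_{m_k+1}=-\sum_i\Phi_i+\delta\psi .$$
Finally, let $\sigma_0=\nu/(k+2)$ and $\varepsilon=\rho\delta^4$.

**Lemma 4.** If $X\in\mathcal X_k$ has $J\le n+\varepsilon$ and $\max_ig_i\le\varepsilon$, then
$$\operatorname{Tr}Y\le\sigma_0+O(\delta),\qquad \tfrac34\|f(Y)\|^2\ge\sigma_0-O(\delta).$$

*Proof.* Lem. 3 with $\alpha_1=\alpha_2=\delta^2$ gives $h\le2\delta^2$. Averaging the $h_i$ yields $\psi\le2\delta$. Since $|\psi|=O(1)$, each $\Phi_i$ and also $-\sum_i\Phi_i$ are at most $O(\delta)$. Hence $\Phi=O(\delta)$.

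The estimate on $\operatorname{Tr}X_{uu}$ now becomes $(k+1)\sigma+\operatorname{Tr}Y=\nu+O(\delta)$. Together with $\psi\le2\delta$, this gives $\operatorname{Tr}Y\le\sigma_0+O(\delta)$ and $\sigma\ge\sigma_0-O(\delta)$.

The covariance of $(x,a_0,\dots,a_k)$ has size $n+k+1$, so it is singular. The Schur complement of $X_{xx}$ in it equals
$$\operatorname{diag}\big(\sigma-\tfrac34\|f(Y)\|^2,\ \sigma I_k\big)+O(\delta).$$
Singularity forces $\sigma-\frac34\|f(Y)\|^2\le O(\delta)$, which proves the second claim. ∎

Take $f=0$ and $\delta$ small. Lem. 4 gives $\mathcal J_k\ge n+\varepsilon$. On the other hand,
$$Z=\operatorname{diag}\Big(\tfrac43I_n,\ \tfrac{\nu}{k+1}I_{k+1},\ 0\Big)$$
has $\Phi=0$ and $\psi<0$. By Lem. 3 and (11), its extension is strictly feasible and has cost $n$. This proves part 2.

### D.4 NP-Hardness

We reduce from CLIQUE. Take a graph with $d'$ vertices, $n\ge1$ edges and clique number $\omega$, together with a target $3\le\omega_0\le d'$. The theorem of Motzkin & Straus (1965) states that
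$$\max\Big\{\sum_{\{i,j\}\text{ edge}}t_it_j:\ t\ge0,\ \sum_it_i=1\Big\}=\frac12\Big(1-\frac1\omega\Big).$$
Encoding this maximum as a sum of squares of quadratic forms is an idea of Nesterov (2003).

Index the state coordinates by edges, and use the instance of App. D.3 with $f(Y)_{\{i,j\}}=\lambda Y_{ij}$. Choose a rational $\lambda>0$ such that $\Lambda=\frac38\lambda^2\sigma_0$ satisfies
$$1-\frac1{\omega_0-1/2}\le\frac1\Lambda\le1-\frac1{\omega_0}.$$
The admissible values of $\lambda$ are $O(1)$ and fill an interval of inverse-polynomial length, so one can be found in polynomial time.

**Case 1: $\omega\ge\omega_0$.** On the unit sphere, consider $\phi\mapsto2\Lambda\sum_{\{i,j\}\text{ edge}}\phi_i^2\phi_j^2$. This function is zero at a basis vector and at least one at the normalized indicator of an $\omega_0$-clique. Hence it equals one at some $\phi$. For $Y=\sigma_0\phi\phi^\top$, we get $\frac34\|f(Y)\|^2=\sigma_0$.

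Let $x$ have covariance $\frac43I$, and set $a_0=\frac34f(Y)^\top x$ and $y=a_0\phi$. Let $a_1,\dots,a_k$ be centered with variance $\sigma_0$, independent of each other and of $x$. Then $\bar{\mathbb E}[a_0^2]=\sigma_0$ and $\bar{\mathbb E}[yy^\top]=Y$. The resulting covariance $Z$ satisfies
$$\operatorname{rank}Z=n+k,\qquad \Phi=0,\qquad \psi=0,\qquad \operatorname{Tr}Z_{uu}=\nu .$$
By Lem. 3, (11) and Thm. 2, some feasible controller of order $k$ has cost $n$.

**Case 2: $\omega\le\omega_0-1$.** Here the choice of $\lambda$ gives $\Lambda(1-1/\omega)\le1-1/(2\omega_0^2)$. For $Y\succeq0$ we have $Y_{ij}^2\le Y_{ii}Y_{jj}$, so the Motzkin–Straus theorem gives
$$\tfrac34\|f(Y)\|^2\le\Lambda\Big(1-\frac1\omega\Big)\frac{(\operatorname{Tr}Y)^2}{\sigma_0}\le\Big(1-\frac1{2\omega_0^2}\Big)\frac{(\operatorname{Tr}Y)^2}{\sigma_0}.$$
For an inverse-polynomially small rational $\delta$, this contradicts the conclusion of Lem. 4. Hence no controller of order $k$ has $J\le n+\varepsilon$ and $\max_ig_i\le\varepsilon$.

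With $V_i=\Omega_i^{-1}$ and $\beta_i=1$, the instance is rational and computable in polynomial time. This proves part 3. ∎

## E. The Degenerate Case

In an extended LQR, every $b_i$ is zero. Whenever (7) holds, every $X\in\mathcal X$ therefore satisfies
$$J+\sum_i\mu_ig_i=\operatorname{Tr}P+\bar{\mathbb E}\big[(v-Kx)^\top D(v-Kx)\big]. \tag{12}$$

### E.1 Proof of Thm. 6

**Step 1 (a dual certificate).** Consider a degenerate instance. Adding a small full-rank dither to a strictly feasible point gives a strictly feasible $X\succ0$. By semidefinite duality under Slater's condition, there are $\mu\ge0$ and $P\in\mathbb S^n$ with
$$Z:=C_\mu+\Theta^\top P\Theta-\operatorname{diag}(P,0)\succeq0,\qquad \operatorname{Tr}P=\mathcal J_* .$$
Let $K$ be an optimal static gain, which exists by Thm. 3. Complementary slackness gives $Z\binom IK=0$. So (7) holds with $D=Z_{vv}\succeq0$, and (12) gives $\mathcal D(\mu)=\mathcal J_*$. Degeneracy forces $D$ to be singular. Thus $\dim\ker Z\ge n+1$.

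If $\mu=0$, then $P=A_K^\top PA_K+Q+K_u^\top RK_u\succ0$, where $K_u$ is the $u$-block of $K$. This gives $D=\operatorname{diag}(R,0)+B^\top PB\succ0$, a contradiction. Hence $\mu_j>0$ for some $j$.

**Step 2 (counting dimensions).** Let $\theta_\mu=\sum_i\mu_i\widehat\theta_i$ and $\bar\mu=\sum_i\mu_i$. In the coordinates $(z,\ \widehat\theta_1^\top z+w)$, the form $Z$ becomes
$$\begin{pmatrix}\operatorname{diag}(Q-P,R)+\sum_i\mu_i(\widehat\theta_i\widehat\theta_i^\top-\Omega_i)&-\theta_\mu\\-\theta_\mu^\top&P+\bar\mu I\end{pmatrix}.$$
Positive semidefiniteness implies $\ker(P+\bar\mu I)\subseteq\ker\theta_\mu=\{0\}$. The Schur complement $Y\in\mathbb S^{n+d}$ of the lower block is therefore defined, and $\dim\ker Y\ge n+1$. Such matrices form a variety of codimension $\binom{n+2}2$.

Since $\mu_j>0$, the matrix $\Omega_j$ is a rational function of $P$, $\mu$, $Y$ and the other $\Omega_i$. Semialgebraic maps do not increase dimension (Bochnak et al., 1998, Sect. 2.8). With $s=\dim\mathbb S^{n+d}$, the degenerate tuples thus lie in a union of $m$ semialgebraic sets, each of dimension at most
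$$\binom{n+1}2+m+\Big(s-\binom{n+2}2\Big)+(m-1)s=ms-(n+1-m).$$

**Step 3 (one ellipsoid).** Controllable systems are dense, so the interior of $\mathcal C_1$ contains one, say $\theta$. A stabilizing control for $\theta$, together with $w=(\theta-\widehat\theta_1)^\top z$, is strictly feasible. So every instance is either regular or degenerate. Almost every $\widehat\theta_1$ has rank $n$, and the set of degenerate instances is semialgebraic, hence measurable. By Fubini's theorem, it has measure zero.

**Step 4 ($n+1$ ellipsoids).** On a regular instance, (12) forces every optimal $X$ to equal $X(K,0)$, so there is no duality gap. Now take the instance of App. D.3 with $k=0$ and $f=0$. It has a strictly feasible point of cost $n$, while every static gain of cost at most $n+\varepsilon$ violates some constraint by more than $\varepsilon$. By Prop. 1(2), strict feasibility and the gap both persist under small changes of the $\Omega_i$. All nearby instances are therefore degenerate. ∎

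### E.2 Proof of Prop. 2

Let $a$ be a unit eigenvector of $D$ for the eigenvalue $\lambda$, and put $X_\sigma=X(K,\sigma aa^\top)$. Let $P_K\succeq Q$ solve $P_K=A_K^\top P_KA_K+Q+K_u^\top RK_u$. Then
$$J(X_\sigma)=J(K)+\sigma c,\qquad c=a^\top\big(\operatorname{diag}(R,0)+B^\top P_KB\big)a\ge\bar\lambda>\lambda .$$
By (12), $(J+\mu g_1)(X_\sigma)=\mathcal D(\mu)+\sigma\lambda$. Subtracting gives
$$\mu g_1(X_\sigma)=\mu g_1(K)-\sigma(c-\lambda)\qquad\text{for all }\sigma\ge0 .$$
In particular, $\mu>0$. At $\sigma=\mu g_1(K)/(c-\lambda)$, the constraint value is zero and
$$J(X_\sigma)=J(K)+\frac{\mu g_1(K)}{1-\lambda/c}\le\frac{\mathcal D(\mu)}{1-\lambda/\bar\lambda}\le\frac{\mathcal J_*}{1-\lambda/\bar\lambda}.$$
The dither has rank one, so one application of Lem. 2 with $k=0$ removes it. ∎
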